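# Repeated Error-Correction for Sparse Support Recovery: Thresholds and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an estimate of the support of an $m$-sparse signal misses $e$ features, and that one pass of the error-correction module LiRE does not retrieve them all. Does running the module again help, and does the process ever settle?

We determine, up to absolute constants, the largest restricted isometry constant under which $r$ passes are guaranteed to succeed, for every $2\le r\le\infty$ and every list size $\ell\le e/2$. From an arbitrary initial estimate and with a short list, this threshold is $m^{-1/4}(\log m)^{-1/2}$ for two passes, $m^{-1/4}(\log\log m)^{-1/2}$ for three, and so on, with limit $m^{-1/4}$. The previously known sufficient condition is of order $m^{-1/2}$. With the list size $m/2$ used in practice, the threshold remains $m^{-1/4}(\log m)^{-1/2}$ however many passes are made. Above the limiting thresholds, LiRE can alternate forever between two wrong supports, under every tie-breaking rule.

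**Index Terms:** Compressed sensing, error-correction, greedy algorithms, restricted isometry property, support recovery

## I. Introduction

Let $x^*\in\mathbb R^d$ be an $m$-sparse signal with support $s^*$, observed through
$$y=\Phi x^*,$$
where $\Phi\in\mathbb R^{n\times d}$ has unit columns. The List Regression Error-correction module (LiRE) of Mehrabi and Tchamkerten [1] refines an estimate of $s^*$. It drops each feature in turn and chooses a replacement from a list of $\ell$ candidates. They prove that one pass corrects $e$ errors when a Restricted Isometry Property (RIP) constant is of order $e^{-1/2}$. Their experiments use up to five passes, and they leave open how much the later passes achieve.

There is a more basic question. A step of LiRE may increase the residual, so nothing obvious forces repeated passes to converge. When do they?

We answer by finding the RIP threshold for each number of passes. The main consequences are the following.

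- From an arbitrary initial estimate, two passes succeed under an RIP constant of order $m^{-1/4}(\log m)^{-1/2}$, whatever the magnitudes of the entries of $x^*$.
- If $\ell\le\sqrt m$, each further pass replaces the logarithm in this condition by its own logarithm. This is exactly what the pass gains.
- If $\ell=m/2$, passes after the second do not change the order of the threshold. A long list is therefore worse than a short one in the long run.
- No constant RIP bound guarantees convergence. At order $m^{-1/4}$, LiRE can cycle for every $\ell\le m/2$.

### A. Related works

The closest work is [1], whose guarantees concern a single pass. We know of no earlier guarantee for several passes of LiRE, and of no earlier example of cycling. The square-root scale of [1] also governs Orthogonal Matching Pursuit (OMP). The sharp condition for recovery in $m$ iterations is $\delta_{m+1}<1/\sqrt{m+1}$ [2], and there is an analogue when part of the support is known [3].

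Cyclic reselection of features appears in the cyclic matching pursuits of [4]. Choosing from a list by the largest least square coefficient is the projection-based rule of [5]. Other replacement schemes [6], [7], [8] succeed under constant RIP bounds, as does OMP with extra iterations [9]. Our results show that LiRE admits no such guarantee.

The proofs borrow three ideas. Lemma 1 uses the identification argument of Subspace Pursuit [6]. Lemma 3 uses the dyadic proof of the Rademacher–Menshov inequality [10]. Lemma 5 uses the Hilbert kernel, the classical example showing that triangular truncation costs a logarithm [11].

### B. Paper organization

Section II recalls LiRE and states the results. Section III proves them, and Section IV lists some open questions.

### C. Notational conventions

Features are the indices $1,\dots,d$. A feature is *true* if it lies in $s^*$ and *false* otherwise. We write $a_S$ for the restriction of a vector $a$ to a set $S$, extended by zero when needed, and $\|\cdot\|$ for the Euclidean and operator norms. The least square estimate supported on $S$ is $\mathcal E(S)$, and its residual is $y^{\perp S}=y-\Phi\mathcal E(S)$. The RIP constant $\delta_k$ is the least $\delta$ such that $\big|\|\Phi a\|^2-\|a\|^2\big|\le\delta\|a\|^2$ for all $k$-sparse $a$.

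We put $\operatorname{Log}a=\max\{1,\ln a\}$, with $\operatorname{Log}0=1$, and write $\operatorname{Log}^{(p)}$ for its $p$-fold iterate. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## II. Repeated List Regression Error-Correction

**Algorithm 1 (one pass of LiRE [1]).** The input is a set of $m$ features, which is also the initial value of the current estimate. Visit the features of the input in ascending order. For each, perform the following *step*.

1. Remove the visited feature from the current estimate, leaving a set $S$. If $y^{\perp S}=0$, restore the feature and end the pass.
2. Let the list $L$ consist of the $\ell$ features outside $S$ at which $c=\Phi^{\mathsf T}y^{\perp S}$ is largest in modulus.
3. Compute $\hat x=\mathcal E(S\cup L)$ and *pick* a feature $j\in L$ that maximizes $|\hat x_j|$.
4. Make $S\cup\{j\}$ the current estimate.

The final estimate is the output of the pass and the input of the next one. We assume $d\ge m+\ell-1$, so that the list exists. We say that $r$ passes *succeed* if one of the first $r$ outputs contains $s^*$.

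### A. The threshold for $r$ passes

Let $\delta^\star_r(m,e,\ell)$ be the supremum of the $\delta\in[0,1]$ for which $r$ passes succeed for every unit-column matrix with $\delta_{3m}\le\delta$, every $m$-sparse signal, every input missing at most $e$ true features, and every way of breaking ties.

**Theorem 1.** *Let $2\le2\ell\le e\le m$ and $2\le r\le\infty$. Put*
$$v=\frac{\ell}{\sqrt m},\qquad \Lambda=\operatorname{Log}^{(r-1)}\frac{e}{\sqrt m},\qquad D=\operatorname{Log}v+\frac{\Lambda^2}{v+\Lambda},$$
*with $\Lambda=1$ if $r=\infty$. Then*
$$\delta^\star_r(m,e,\ell)\asymp\max\left\{\frac1{\sqrt e},\ \frac{1}{m^{1/4}\sqrt D}\right\}.$$

The constants do not depend on $r$. The sufficient condition holds for any visiting order. The counterexamples use the ascending order, and they fail under every tie-breaking rule. For $r=\infty$ they are cycles of period two.

The case $e=m$ corresponds to an arbitrary input.

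**Corollary 1.** *Let $2\le r\le\infty$ and $\ell\le m/2$. Then*
$$\delta_r^\star(m,m,\ell)\asymp\begin{cases}m^{-1/4}\big(\operatorname{Log}^{(r-1)}m\big)^{-1/2}&\text{if }\ell\le\sqrt m,\\[2pt] m^{-1/4}(\operatorname{Log}m)^{-1/2}&\text{if }\ell\ge m^{0.51}.\end{cases}$$

When there are few errors, repetition does not improve on the order of the condition in [1].

**Corollary 2.** *If $2\ell\le e\le\sqrt m$, then $\delta^\star_\infty(m,e,\ell)\asymp e^{-1/2}$.*

### B. The refinement made by each pass

The sufficient condition comes from a bound on the number of errors that survive a pass.

**Theorem 2.** *There are absolute constants $\beta_0,C>0$ with the following property. Let $1\le\ell\le m$, $\delta_{3m}\le\delta$ and $\delta^2\sqrt m\le\beta_0$. If the input of a pass misses $e$ true features, then its output misses at most*
$$C\delta^2m\left[\operatorname{Log}^2(\delta^2e)+\delta^2\ell\,\operatorname{Log}^2(\delta^2\ell)\right].$$

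**Example 1 (Gaussian design).** A Gaussian matrix with normalized columns has $\delta_{3m}\le\delta$ with high probability once $n$ is of order $\delta^{-2}m\operatorname{Log}(d/m)$ [12]. To recover all signals from all inputs, the condition of [1] thus asks for order $m^2\operatorname{Log}(d/m)$ measurements. By Corollary 1, order $m^{3/2}\operatorname{Log}m\,\operatorname{Log}(d/m)$ suffices with two passes.

## III. Analysis

### A. Counting false picks

Let $\delta_{3m}\le\delta\le1/10$, $\beta=\delta^2\sqrt m$ and $\Delta=\Phi^{\mathsf T}\Phi-\mathrm{Id}$. If $a$ is supported in a set $U$ with $|U|\le3m$, then $\|(\Delta a)_U\|\le\delta\|a\|$.

Consider a step with nonzero residual, and let $S,L,c,\hat x,j$ be as in Algorithm 1. Put
$$T=s^*\setminus S,\quad u=x^*_T\ne0,\quad \lambda=|\hat x_j|,\quad z=x^*-\mathcal E(S),\quad z'=x^*-\hat x,$$
$$\zeta=(\Delta z)_{S\cup T\cup L},\qquad\zeta'=(\Delta z')_{S\cup L}.$$
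The normal equations give $z=u-\zeta_S$ and $z'=u_{T\setminus L}-\zeta'$. Hence
$$\|\zeta\|\le2\delta\|u\|,\qquad\|\zeta'\|\le2\delta\|u_{T\setminus L}\|,\tag{1}$$
$$c_i=u_i+\zeta_i\quad(i\in T\cup L),\qquad \hat x_i=u_i+\zeta_i'\quad(i\in L).\tag{2}$$
By (2) and the definitions of $L$ and $j$,
$$\begin{aligned}|u_i|&\le2|\zeta_i'|&&\text{if } i\in L\text{ and }|u_i|>2\lambda,\\ |u_i|&\le2|\zeta_i|&&\text{if } i\in T\setminus L\text{ and }|u_i|>2|c_j|.\end{aligned}\tag{3}$$
Finally, the vector $g=z-z'=u_L-\zeta_S+\zeta'$ is supported on $S\cup L$, and
$$g_L=\hat x_L,\qquad g+\Delta g=c\ \text{ on }S\cup L.\tag{4}$$

**Lemma 1.** *We have*
$$\|u\|\le6\lambda\sqrt{|T|},\qquad\|u\|\le2\big(\lambda\sqrt\ell+|c_j|\sqrt m\big).$$
*The pick is true if $144\delta^2|T|<1$. It is also true if $|T|\le\ell$ and $\beta<1/48$.*

*Proof.* Suppose $|c_i|\le\mu$ on $T\setminus L$. By (1) and (2),
$$\|u\|\le\lambda\sqrt{|T\cap L|}+\mu\sqrt{|T|}+4\delta\|u\|.$$
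Taking $\mu=|c_j|$ gives the second bound. Since $c_S=0$, (4) gives $\|g\|\le\|\hat x_L\|/(1-\delta)$, and so $\|c_L\|\le(1+\delta)\|g\|\le2\lambda\sqrt\ell$. We may therefore take $\mu=2\lambda$, which gives the first bound. In particular, $\lambda>0$.

If $j$ is false, then $\lambda=|\zeta_j'|\le2\delta\|u_{T\setminus L}\|\le12\delta\lambda\sqrt{|T|}$, so $144\delta^2|T|\ge1$. If moreover $|T|\le\ell$, then $|T\setminus L|\le|L\setminus T|$, and so $\|c_{T\setminus L}\|\le\|c_{L\setminus T}\|\le\|\zeta\|$. Thus $\|u_{T\setminus L}\|\le2\|\zeta\|$, and $\lambda\le8\delta^2\|u\|\le48\beta\lambda$. ∎

**Lemma 2.** *Suppose a pass starts with $e$ missed features and makes $N$ false picks. Then $|T|\le e+N+1$ at every step, and the output misses at most $N$ features. The pass succeeds if $144\delta^2(e+1)<1$, or if $e<\ell$ and $\beta<1/48$.*

*Proof.* The number of missed features can grow only at a false pick, and then by one. If the pass ends early, then $s^*\subseteq S$, because $\delta_{2m}<1$. Otherwise the output consists of $m$ distinct picks, of which $m-N$ are true. At the first false pick we have $|T|\le e+1$, so the last claim follows from Lemma 1. ∎

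Now index the steps of one pass by $t$. Let $U$ be the union of $s^*$, the input and the picks, so that $|U|\le3m$. Let $\Pi_t$ be the coordinate projection onto $S_t$. A picked feature stays in the estimate until the pass ends. Therefore, **for each feature, the steps at which it lies outside $S_t$ form an interval.** This takes the place of monotonicity of the residual.

**Lemma 3.** *Let $\mathcal T$ be a set of steps, let $B\subseteq s^*$, and put $a_t=x^*_{T_t\cap B}$. Then*
$$\sum_{i\in U}\max_{t\in\mathcal T}(\Delta a_t)_i^2\lesssim\delta^2\operatorname{Log}^2|\mathcal T|\;\|x_B^*\|^2,\tag{5}$$
$$\sum_{i\in U}\max_{t\in\mathcal T}(\Delta\Pi_t\Delta a_t)_i^2\lesssim\delta^4\operatorname{Log}^4|\mathcal T|\;\|x_B^*\|^2.\tag{6}$$
*If $|(\Delta a_t)_{j_t}|\ge\tau>0$ and $\|a_t\|\le\rho$ for all $t\in\mathcal T$, then*
$$|\mathcal T|\lesssim\delta^2\tau^{-2}\|x_B^*\|^2\operatorname{Log}^2(\delta\rho/\tau).\tag{7}$$

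*Proof.* Number the steps of $\mathcal T$ consecutively, and put $\Gamma=1+\lceil\log_2|\mathcal T|\rceil$. For each $i\in U$, partition $\{t:i\notin S_t\}$ into at most $2\Gamma$ dyadic intervals. Let $M_I$ be the projection onto the features whose partition contains $I$. Then $a_t=\sum_{I\ni t}M_Ix_B^*$, a sum of at most $\Gamma$ terms. Also $\sum_I\|M_Ia\|^2\le2\Gamma\|a\|^2$ for every $a$. By Cauchy–Schwarz, the left side of (5) is at most
$$\Gamma\sum_I\|(\Delta M_Ix_B^*)_U\|^2\le2\Gamma^2\delta^2\|x_B^*\|^2.$$
Each set $\{t:i\in S_t\}$ is a union of at most two intervals. So we can likewise write $\Pi_t=\sum_{I'\ni t}M'_{I'}$, with $\sum_{I'}\|M'_{I'}a\|^2\le4\Gamma\|a\|^2$. The left side of (6) is then at most
$$\Gamma^2\sum_{I,I'}\|(\Delta M'_{I'}\Delta M_Ix_B^*)_U\|^2\le8\Gamma^4\delta^4\|x_B^*\|^2.$$

For (7), cut $\mathcal T$ into consecutive groups of $k$ steps, the last possibly shorter. For a group $G$, let $B_G=B\cap\bigcup_{t\in G}T_t$. A feature of $B_G$ that also occurs in an earlier group lies in $T_t$ at the first step of $G$. Hence
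$$\sum_G\|x^*_{B_G}\|^2\le\|x_B^*\|^2+|\mathcal T|\rho^2/k.$$
The picks are distinct, so applying (5) to each pair $(G,B_G)$ gives
$$|\mathcal T|\tau^2\lesssim\delta^2\operatorname{Log}^2k\,\big(\|x_B^*\|^2+|\mathcal T|\rho^2/k\big).$$
Take $k=\lceil C'(1+\delta\rho/\tau)^4\rceil$ with $C'$ a large constant. Since $\operatorname{Log}^2k\le3\sqrt k$, the last term is absorbed by the left side. ∎

*Proof of Theorem 2.* Take $\beta_0$ small. Let $N$ be the number of false picks, and put
$$E=e+N+1,\qquad\kappa=32(1+\delta\sqrt\ell).$$
Then $\delta\kappa\le32(\sqrt\beta+\beta)\le1$ and $\delta^2\operatorname{Log}^4m\lesssim1$. Below, $\tau$ ranges over the integer powers of two, and the sets $B,B_0,B_1,B_2$ are subsets of $s^*$. For every $A>0$,
$$\sum_\tau\tau^{-2}\sum_{i:\,|x_i^*|\le A\tau}|x_i^*|^2\le\tfrac43A^2m.\tag{8}$$
We count the false picks in two cases.

**Case 1: $|c_j|<\lambda/\kappa$.** Group these steps by the value of $\tau$ for which $\tau/2<\lambda\le\tau$. Put $B=\{i:2\tau/\kappa<|x_i^*|\le2\tau\}$ and $a=u_B$. The vectors $u_L$ and $a$ differ at listed entries of modulus at most $2\tau/\kappa$, and otherwise only at entries covered by (3). By (1) and Lemma 1,
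$$\delta\|g-a\|\le\delta\big(2\tau\sqrt\ell/\kappa+3\|\zeta\|+3\|\zeta'\|\big)\le\tau/16+72\beta\tau.$$
By (4), $|(\Delta g)_j|=|c_j-\hat x_j|\ge\tau/2-\tau/32$. Hence $|(\Delta a)_j|\ge\tau/4$. Also $\|a\|\le2\tau\sqrt E$. By (7) and (8), Case 1 contains $\lesssim\delta^2m\operatorname{Log}^2(\delta^2E)$ steps.

**Case 2: $|c_j|\ge\lambda/\kappa$.** Let $\mathcal T_\tau$ consist of those steps for which $\tau/2<|c_j|\le\tau$. At such a step $\lambda\le\kappa\tau$. Lemma 1, (1) and (2) give
$$\|u\|\le4\kappa\tau\sqrt m,\qquad\|u_{T\setminus L}\|\le\tau\sqrt m+\|\zeta\|\le9\tau\sqrt m.$$
Consequently
$$\delta\|\zeta\|\le8\beta\kappa\tau,\qquad\delta^2\|\zeta\|\le8\beta\tau,\qquad\delta\|\zeta'\|\le18\beta\tau.\tag{9}$$
Let $B=B_0\cup B_1\cup B_2$, where
$$B_0=\{i:|x_i^*|\le2\tau\},\qquad B_1=\{i:2\tau<|x_i^*|\le2\kappa\tau\},$$
$$B_2=\{i:|x_i^*|>2\kappa\tau\text{ and }i\in T_t\setminus L_t\text{ for some }t\in\mathcal T_\tau\}.$$

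We first bound $\|x^*_{B_2}\|$. Put $a^0=u_{B_0\cup B_1}$. By (3) and (9),
$$\delta\|z-a^0\|\le\delta(3\|\zeta\|+2\|\zeta'\|)\le\kappa\tau.$$
For each $i\in B_2$, choose a step $t$ as in the definition of $B_2$. By (3),
$$|x_i^*|\le2|(\Delta a_t^0)_i|+2|(\Delta(z_t-a_t^0))_i|.$$
Square and sum over $i$. Using (5) for the first terms and grouping the second terms by $t$, we get
$$\|x^*_{B_2}\|^2\lesssim\|x^*_{B_0\cup B_1}\|^2+|\mathcal T_\tau|\kappa^2\tau^2.$$
Since $\sum_\tau|\mathcal T_\tau|\le m$, it follows from (8) that
$$\sum_\tau\tau^{-2}\|x_B^*\|^2\lesssim\kappa^2m.\tag{10}$$

Now put $a=u_B$. The features of $T\setminus B$ are listed and have modulus above $2\lambda$, so $\|u-a\|\le2\|\zeta'\|$ by (3). Since $j$ is false, $c_j=(\Delta z)_j$. Moreover,
$$z=a-\Pi\Delta a+(u-a)-\Pi\Delta(z-a),\qquad\|z-a\|\le\|\zeta\|+2\|\zeta'\|.$$
By (9), it follows that
$$c_j=(\Delta u_{B_0})_j+(\Delta u_{B_1\cup B_2})_j-(\Delta\Pi\Delta a)_j+O(\beta\tau).$$
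One of the first three terms therefore has modulus at least $\tau/8$. We count the steps for each term, summing over $\tau$.

- We have $\|u_{B_0}\|\le2\tau\sqrt E$. By (7) and (8), the first term accounts for $\lesssim\delta^2m\operatorname{Log}^2(\delta^2E)$ steps.
- By (2), (3) and (9), $\delta\|u_{B_1\cup B_2}\|\le\delta(\lambda\sqrt\ell+\|\zeta'\|+2\|\zeta\|)\le\kappa^2\tau$. By (7) and (10), the second term accounts for $\lesssim\delta^2m\kappa^2\operatorname{Log}^2\kappa$ steps.
- By (6) and (10), the third term accounts for $\lesssim\delta^4(\operatorname{Log}^4m)\kappa^2m\lesssim\delta^2m\kappa^2$ steps.

Adding the two cases gives
$$N\lesssim\delta^2m\big[\operatorname{Log}^2(\delta^2E)+\delta^2\ell\operatorname{Log}^2(\delta^2\ell)\big].$$
Finally, $\operatorname{Log}^2(\delta^2E)\lesssim\operatorname{Log}^2(\delta^2e)+\delta^2N$. The last term contributes $O(\beta^2N)$, which the left side absorbs. Lemma 2 completes the proof. ∎

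### B. Building blocks for the counterexamples

We specify each instance by a symmetric matrix $W$ and a vector $\xi$, both indexed by an ordered set $J$ of features. Roughly, $W$ is the inverse Gram matrix and $\xi$ is the signal. Two distinct features are *coupled* if their entry in $W$ is nonzero. Entries that we do not specify are those of the identity.

**Lemma 4.** *Suppose $\|W-\mathrm{Id}\|\le\epsilon\le1/100$ and $|W_{ii}-1|\le\epsilon^2$ for all $i$. Let $J_0\subseteq J$ satisfy $|\operatorname{supp}\xi|+|J_0|\le m$. Then there is an instance with unit columns and $\delta_{3m}\lesssim\epsilon$ that has the following properties.*

*Its features are $J$ and $m-|\operatorname{supp}\xi|$ further features, called anchors. Its true features are $\operatorname{supp}\xi$ and the anchors. If the current estimate contains all anchors, then:*

*(a) A visited anchor is picked again.*

*(b) At any other step, put $O=J\setminus S$, $R=O\setminus L$ and*
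$$\gamma=W_{OO}^{-1}\xi_O,\qquad\hat\xi_L=\xi_L-W_{LR}W_{RR}^{-1}\xi_R.\tag{11}$$
*Then $c_i=\gamma_i/((1+3\epsilon^2)\sigma_i)$ on $O$ and $\hat x_i=\sigma_i\hat\xi_i$ on $L$. Here $\sigma_i=1$ on $J_0$, and $0.99\le\sigma_i\le1$ elsewhere.*

*Proof.* From $W^{-1}=2\,\mathrm{Id}-W+(W-\mathrm{Id})^2W^{-1}$ we get $1-\epsilon^2\le(W^{-1})_{ii}\le1+3\epsilon^2$. Choose vectors $\psi_i$ with Gram matrix $W^{-1}/(1+3\epsilon^2)$. Then $1-4\epsilon^2\le\|\psi_i\|^2\le1$.

Take the anchor columns orthonormal and orthogonal to all $\psi_i$. Assign to each $i\in J_0$ its own anchor $i'$, and put $\phi_i=\psi_i+\sqrt{1-\|\psi_i\|^2}\,\phi_{i'}$. For $i\in J\setminus J_0$, put $\sigma_i=\|\psi_i\|$ and $\phi_i=\psi_i/\sigma_i$. These changes have operator norm $O(\epsilon)$, so $\|\Phi^{\mathsf T}\Phi-\mathrm{Id}\|\lesssim\epsilon$. Put $x_i^*=\sigma_i\xi_i$ on $J$, and give every anchor the amplitude $X$.

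(a) Suppose anchor $a$ is visited, and let $X\to\infty$. The residual divided by $X$ tends to the component $p$ of $\phi_a$ orthogonal to the columns in $S$. As the Gram matrix is close to the identity, $p$ has correlation $1-O(\epsilon)$ with $\phi_a$ and $O(\epsilon)$ with every other column. So $a$ is listed, and $\hat x_L/X$ tends to the indicator of $a$. There are finitely many estimates and lists, so one value of $X$ works for all of them.

(b) Modulo the anchor columns, $\phi_i=\psi_i/\sigma_i$ and $y=\sum_i\xi_i\psi_i$. The residual is $\sum_iz_i\psi_i$, where $z_O=\xi_O$ and $W^{-1}z$ vanishes outside $O$. Thus $z=W_{JO}W_{OO}^{-1}\xi_O$, which gives $\gamma$. The same formula with $R$ in place of $O$ gives $\hat\xi_L$. ∎

We call $\xi_i$ the amplitude of $i$, and we ignore the anchors from now on. Each construction has a set of true features of amplitude close to one, called *moving features*. The moving features absent from the current estimate are the *holes*. They form a queue, ordered by their time of removal, and initially by index. A step obeys the *queue rule* if

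- a visited moving feature is replaced by the oldest hole, and
- a visited false feature is picked again.

Under this rule the holes travel with the pass. The following device lets them keep each false feature in the estimate at the moment it is visited.

A *track* with parameters $(N,b,q)$ has $N$ false features $f_1<\dots<f_N$ and $N+2q^2$ blocks of $b$ moving features each. The blocks are numbered $1-q^2,\dots,N+q^2$ in ascending order, and $f_a$ lies between blocks $a-1$ and $a$. Put $H_q=\sum_{k=q}^{q^2}1/k$, so that $H_1=1$ and $\ln q\le H_q\le1+\ln q\le q$. For $i$ in block $a'$, define
$$P_{f_a,i}=\frac{2}{bH_q\,(a-a')}\quad\text{if }q\le|a-a'|\le q^2,$$
and $P_{f_a,i}=0$ otherwise.

**Lemma 5.** *The matrix $P$ has norm at most $16/(\sqrt b\,H_q)$, and its entries have modulus at most $2/(bH_q^2)$. If the holes include the $bq^2$ moving features of the track that immediately precede $f_a$, and none that follow it, then the row of $f_a$ sums to $2$ over the holes.*

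*Proof.* We use the classical bound $|\sum_{k=1}^{K}\sin(kt)/k|\le2$, valid for all $K$ and $t$ [13]. It shows that convolution with the kernel $1/k$, restricted to $q\le|k|\le q^2$, has norm at most $8$. Repeating each column $b$ times multiplies the norm by $\sqrt b$. The other claims follow from $H_q\le q$ and the definition of $H_q$. ∎

The queue rule will be enforced by perturbations of size $\omega>0$. We always choose $\omega$ after $m$, $\epsilon$ and the track parameters, and as small as needed. The constants in $O(\omega^2)$ may depend on these parameters. The next lemma deals with short lists by occupying all their places but one.

**Lemma 6.** *Let $J$ consist of false features, moving features, and $\ell-1$ further true features called decoys. Let $J_0=\operatorname{supp}\xi$, and assume the following.*

- *Each decoy is uncoupled, with diagonal entry $1-\epsilon^2$ and amplitude $1-\epsilon^2/2$.*
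- *For false $f$ and moving $i$, $W_{fi}=-P_{fi}$, where $\|P\|\le\epsilon/2$ and $|P_{fi}|\le\epsilon^2/100$.*
- *On the moving features, $W\to\mathrm{Id}$ and $\xi\to1$ as $\omega\to0$.*

*Suppose $O$ contains all decoys and at least one moving feature. Then, for small $\omega$:*

*(a) If no false feature of $O$ is coupled to a moving feature of $O$, the pick is a moving feature with largest $\gamma_i$.*

*(b) If $f$ is the only false feature of $O$ coupled to moving features of $O$, and $\sum_{i\in O}P_{fi}=2$, the pick is $f$.*

*Proof.* By (11), a decoy has $\gamma>1+\epsilon^2/2$, and it has $\hat\xi=1-\epsilon^2/2$ when listed.

In (a), false features have $\gamma=0$ and moving features have $\gamma\to1$. The list consists of the decoys and a moving feature with largest $\gamma_i$. The coefficient of that feature tends to $1$, so it is picked.

In (b), as $\omega\to0$, we get $\gamma_f\to2/(1-\sum_{i\in O}P_{fi}^2)\in[2,3]$. For moving $i$, the limit of $\gamma_i$ is $1+P_{fi}\gamma_f$, of modulus at most $1+3\epsilon^2/100$. The list consists of the decoys and $f$, and $\hat\xi_f\to2$. ∎

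By Lemma 5, a track meets the conditions on $P$ whenever $\epsilon\ge32/(\sqrt b\,H_q)$.

### C. Cycles and slow convergence

In this subsection $2\ell\le e\le m$, and $v,\Lambda$ are as in Theorem 1. In every instance, the first input contains all false features and omits an equal number of true ones.

A *ring* consists of levels $A_1<\dots<A_{K-1}<A_K<A_K'$, each with $h$ moving features. The last two levels are *twins*. Both count as level $K$, both count as level $0$, and they have the same couplings. Suppose the initial holes form one twin and all steps obey the queue rule. That twin is not in the input, so it is not visited, and the pass ends with the other twin as its set of holes. LiRE then has period two.

**Proposition 1.** *For every $v_0$ there is a constant $C(v_0)$ such that, if $v\le v_0$,*
$$\delta_\infty^\star(m,e,\ell)\le C(v_0)\max\{e^{-1/2},m^{-1/4}\}.$$

*Proof.* Put $h=\lfloor\min\{e,\sqrt m\}/(10(1+v_0))\rfloor$. Since $\delta^\star_\infty\le1$, we may assume that $h$ is large.

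Take a track with parameters $(N,h,1)$, where $N=h+\ell-1\le e$. Use its blocks as the first levels of a ring, adding one level if needed to make $K$ even. Add decoys and couple the track as in Lemma 6, with $\epsilon=32/\sqrt h$. There are at most $(N+5)h+\ell\le m/2$ true features in $J$, so Lemma 4 applies. The first input omits one twin and the decoys.

On odd levels put $W_{ii}=\xi_i=1$. On even levels put
$$W_{ii}=1+\omega^2,\qquad\xi_i=1+\frac{\omega^2}{1-2\omega}.$$
Couple the $a$th feature of level $k$ to the $a$th feature of level $k+1$ by the entry $-w$. Here $w=3\omega$ if $k$ is odd, and $w=\omega$ if $k$ is even.

We verify the queue rule by induction on the steps. A visited false feature is picked again by Lemmas 5 and 6(b). Suppose a moving feature $i$ is visited, and let $o$ be the oldest hole. Then $\{o,i\}$ is the only coupled pair in $O$. Its two members have $\gamma=1+w+O(\omega^2)$, while the other holes have $\gamma=1+O(\omega^2)$. Inverting the $2\times2$ block of the pair gives
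$$(W_{oo}W_{ii}-w^2)(\gamma_o-\gamma_i)=\xi_o(W_{ii}-w)-\xi_i(W_{oo}-w)=\frac{\omega^3}{1-2\omega}>0$$
for both parities of $k$. By Lemma 6(a), the pick is $o$. Thus LiRE cycles, and $\delta_{3m}\lesssim h^{-1/2}$. ∎

With a long list, a false feature needs only a small correlation to be listed. Its removal can also change the rest of the list so that its own coefficient becomes the largest.

**Proposition 2.** *If $v$ exceeds a sufficiently large absolute constant, then*
$$\delta^\star_\infty(m,e,\ell)\lesssim m^{-1/4}(\ln v)^{-1/2}.$$

*Proof.* Note that $\ell\ge v$ and $m\ge4v^2$ are large. Let $h$ be the power of two in $(\ell/200,\ell/100]$, and put
$$N=\ell+h\le e,\quad b=\lfloor m/\ell\rfloor,\quad q=\lfloor\sqrt v\rfloor,\quad K=\Big\lceil\frac m{50h}\Big\rceil+2,\quad\theta^2=H_q\sqrt{b/\ell}.$$
For large $v$ we have $0<\theta\le1/4$, $bq^2\le\sqrt m\le h$ and $3\le K\le\ell/100$.

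*Features.* Take a ring with these values of $h$ and $K$, and with amplitudes $1$. Its first features form a track with parameters $(\lceil N/100\rceil,b,q)$. This track has at most $m/50$ moving features, so it avoids the twins. Replace each of its false features by at most $100$ consecutive copies with the same row of $P$, so that there are $N$ false features in all. Add the following true features:

- $2h$ *small features* of amplitude $\theta$;
- $K$ *gates* of amplitude $\theta+(h+\frac12)\omega$;
- $\ell-2h-K$ uncoupled *fillers* of amplitude $1/2$.

The first input omits all of these and one twin, which makes $N$ features. Let $J_0$ consist of the true features of $J$ other than the fillers. Then $|J_0|\le0.06m$ and $|\operatorname{supp}\xi|\le0.56m$, as Lemma 4 requires.

*Couplings.* The block of $W$ between false and moving features is $-\theta P$. The block between false and small features is $\frac2{h\theta}[Q,-Q]$, where the $N$ rows of $Q$ run cyclically through the rows of a Hadamard matrix of order $h$. Gate $k$ is coupled to the $a$th feature of the concatenation of levels $k-1$ and $k$ by the entry
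$$\omega\Big(1+\frac a{8h^2}\Big),\qquad1\le a\le2h.$$
We have $\|Q\|\le\sqrt{h\lceil N/h\rceil}$. For small $\omega$, Lemma 5 therefore gives
$$\epsilon:=\|W-\mathrm{Id}\|\lesssim\frac{\theta}{\sqrt b\,H_q}+\frac1{\theta\sqrt\ell}=\frac{2}{\sqrt{H_q}\,(b\ell)^{1/4}}\lesssim m^{-1/4}(\ln v)^{-1/2}.$$

We verify the queue rule by induction. At every step $|O|=N+1$, so the set $R$ of unlisted features has $h+1$ elements.

**Case 1: a feature of level $k$ is visited.** The $h+1$ moving features of $O$ lie in levels $k-1$ and $k$, and they meet both levels. Their couplings to gate $k$ sum to more than $(h+1)\omega$. Their couplings to any other gate sum to at most $(h+\frac14)\omega$. Expanding (11) to first order in $\omega$, we see that gate $k$ has $0<\gamma<\theta$, and that the other gates have $\gamma>\theta$. Small features have $\gamma=\theta$, fillers have $\gamma=1/2$, and moving features have $\gamma\to1$.

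Thus $R$ consists of gate $k$ and some $h$ small features, and $W_{RR}=\mathrm{Id}$. Whichever small features these are, the moving feature in position $a$ has coefficient
$$1-\omega\Big(1+\frac a{8h^2}\Big)\Big(\theta+\big(h+\tfrac12\big)\omega\Big).$$
All other listed coefficients have modulus at most $1/2$. The pick is the oldest hole.

**Case 2: a false feature $f$ is visited.** First let $\omega=0$. The row of $f$ in $W$ sums to zero over the small features. By Lemma 5, it sums to $-2\theta$ over the holes. Hence
$$\gamma_f=\frac{2\theta}{1-\sum_{i\in O\setminus\{f\}}W_{fi}^2}\in[2\theta,3\theta],\qquad\gamma_i=\xi_i-W_{fi}\gamma_f\quad(i\ne f).$$
The $h$ small features with $W_{fi}>0$ have $0<\gamma_i<\theta$. The gates have $\gamma=\theta$, and all other features of $O$ have $\gamma>\theta$. For small $\omega$, the set $R$ therefore consists of these $h$ small features and one gate. By (11),
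$$\hat\xi_f=-h\cdot\frac2{h\theta}\cdot\theta=-2,$$
while all other listed coefficients have modulus at most $1$. The pick is $f$.

The queue rule holds at every step, so LiRE cycles. ∎

The last construction uses a fresh track in each pass. A long queue permits a large value of $q$, and this keeps more false features for the next pass.

**Proposition 3.** *Let $2\le r<\infty$. If $\Lambda$ exceeds a sufficiently large absolute constant and $v\le\Lambda^2$, then*
$$\delta_r^\star(m,e,\ell)^2\lesssim\frac{v+\Lambda}{\sqrt m\,\Lambda^2}.$$

*Proof.* *Parameters.* For $0\le p<r$, put
$$\Lambda_p=\operatorname{Log}^{(p)}(e/\sqrt m),\qquad h_p=\lfloor\sqrt m\,\Lambda_p/100\rfloor,\qquad N_p=h_p+\ell-1.$$
Since $\Lambda=\Lambda_{r-1}$ is large, $m$ is large, and $\Lambda_{p-1}=\exp\Lambda_p\ge4\Lambda_p$ for $1\le p<r$. Also $N_0\le e$. For $1\le p<r$, put
$$b_p=\Big\lfloor\frac{2^{p-r}m}{100N_p}\Big\rfloor,\qquad q_p=\big\lfloor\sqrt{\Lambda_{p-1}}\big\rfloor.$$
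We have $2^{r-p}\le\Lambda_p\le\ln m$ and $N_p\le\sqrt m(v+\Lambda_p)\le2\sqrt m\ln^2m$, so $b_p\ge1$. Using also $N_p\ge\sqrt m$, we get
$$b_p\gtrsim\frac{2^{p-r}\sqrt m}{v+\Lambda_p},\qquad b_pq_p^2\le\frac{\sqrt m\,\Lambda_{p-1}}{200}\le h_{p-1},\qquad H_{q_p}\ge\frac{\Lambda_p}3.$$
Finally, put $(N_r,b_r,q_r)=(1,h_{r-1},1)$.

*Features.* The false features are $f_1<\dots<f_{N_0}$. For $1\le p\le r$, take a track with parameters $(N_p,b_p,q_p)$ on $f_1,\dots,f_{N_p}$, with its own set $V_p$ of moving features. Add further disjoint sets of moving features: $Y_p$ of size $h_{p-1}$ for $1\le p\le r$, and $Z_p$ of size $h_p$ for $0\le p<r$. Put $Z_r=\emptyset$. Order the features as
$$Y_r<\dots<Y_1<Z_0<(\text{all tracks, interleaved})<Z_{r-1}<\dots<Z_1.$$
Add decoys and couple the tracks as in Lemma 6. There are at most $m/100+5\sum_ph_p+\ell\le m/2$ true features in $J$. The sets $V_p$ are disjoint, so the squared norm of the combined matrix $P$ is at most the sum of the squared norms of the tracks. Lemmas 4–6 thus apply with
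$$\epsilon^2=\sum_{p=1}^r\frac{32^2}{b_pH_{q_p}^2}\lesssim\frac1{\sqrt m\,\Lambda}+\sum_{p=1}^{r-1}\frac{2^{r-p}(v+\Lambda_p)}{\sqrt m\,\Lambda_p^2}\lesssim\frac{v+\Lambda}{\sqrt m\,\Lambda^2}.$$
The last inequality uses $\Lambda_p\ge4^{r-1-p}\Lambda$.

*Couplings.* Put $C_p=Z_{p-1}\cup Y_p\cup V_p\cup Z_p$. Couple two moving features by the entry $\omega$ whenever they lie in a common $C_p$. Choose amplitudes in $[1-\omega^2,1]$ that decrease strictly along $Z_0,Y_1,V_1,Z_1,Y_2,\dots$, each set being taken in ascending order. On any $k$ features of one $C_p$, the matrix $W$ equals $(1-\omega)\mathrm{Id}+\omega\mathbf 1\mathbf 1^{\mathsf T}$. If these features lie in $O$ and are coupled to nothing else in $O$, then their values $\gamma_i$ are ordered like their amplitudes, and
$$\gamma_i=1-(k-1)\omega+O(\omega^2).\tag{12}$$

*The passes.* The first input omits $Z_0$ and the decoys. We claim that pass $p$ starts with holes $Z_{p-1}$ and false features $f_1,\dots,f_{N_{p-1}}$. We also claim that during this pass the holes lie in $C_p$, number at least two, and have amplitudes that decrease along the queue. We argue by induction on the steps, following pass $r$ only up to the visit of $f_1$. Observe that no $f_a$ with $a>N_p$ is coupled to $C_p$. There are four kinds of steps.

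1. A visited feature of $C_p$ is replaced by the oldest hole, by Lemma 6(a).

2. A visited $f_a$ with $a\le N_p$ is picked again. Indeed, the queue still has length $h_{p-1}\ge b_pq_p^2$, so Lemmas 5 and 6(b) apply.

3. A visited $f_a$ with $a>N_p$ is replaced by the oldest hole, by Lemma 6(a).

4. A visited moving feature $i\notin C_p$ is picked again. To see this, note first that $i$ is coupled to no hole. The features of $C_{p-1}$ come after $Y_p$, and visiting $Y_p$ fills all of $Z_{p-1}$. The features of $C_{p+1}\setminus C_p$ come before $Z_p$. The other sets $C_{p'}$ are disjoint from $C_p$. Now (11) gives $\gamma_i=\xi_i/(1-\sum_{f\in O}P_{fi}^2)\ge\xi_i$, and $|\gamma_f|\le\epsilon\gamma_i$ for false $f\in O$. By (12), every hole has $\gamma<\xi_i$. So the list consists of $i$ and the decoys, and $\hat\xi_i=\xi_i$ is the largest coefficient.

For $p<r$, the steps of the third kind shorten the queue by $N_{p-1}-N_p=h_{p-1}-h_p$. The visits to $Z_p$ come after these steps, and they leave exactly $Z_p$ as the set of holes. This proves the claims.

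Each of the first $r$ outputs thus contains $f_1$. Since $|s^*|=m$, none of them contains $s^*$. ∎

**Remark.** The columns in Lemma 4 are linearly independent. To obtain examples with $n<d$, take the direct sum with a wide unit-column matrix whose constant $\delta_{3m}$ is no larger. The new columns are orthogonal to every residual and change no pick.

### D. Proof of Theorem 1

*Sufficiency.* Let $\eta>0$ be a small absolute constant, and let $\delta_{3m}\le\delta$. If $\delta^2e\le\eta$, the first pass succeeds by Lemma 2. Suppose instead that $\beta=\delta^2\sqrt m\le\eta/D$.

Let $\nu_p\sqrt m$ be the number of features missed after $p$ passes, and put $\Lambda_p=\operatorname{Log}^{(p)}(e/\sqrt m)$. Since $\beta\operatorname{Log}v\le\eta$, Theorem 2 gives
$$\nu_p\le C\beta\operatorname{Log}^2\nu_{p-1}+C\eta^2v.$$
We claim that $\operatorname{Log}\nu_{p-1}\le2\Lambda_p+\operatorname{Log}v$ for all $p\ge1$. This is clear for $p=1$. If it holds for $p$, then
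$$\nu_p\le8C\beta(\Lambda_p^2+\operatorname{Log}^2v)+C\eta^2v\le\max\{\Lambda_p^2,v\},\tag{13}$$
because $\operatorname{Log}^2v\le\max\{1,v\}$ and $\eta$ is small. So it holds for $p+1$.

If $r=\infty$, replace $r$ by a finite value for which $\Lambda_{r-1}=1$. We have $\beta\Lambda^2\le\eta(v+\Lambda)$ and $\beta\operatorname{Log}^2v\le\eta(1+v)$. The first inequality of (13) therefore gives
$$\nu_{r-1}\lesssim\eta(v+\Lambda).$$
If $v\ge\Lambda$, fewer than $\ell$ features are missed before pass $r$. If $v<\Lambda$, then $\beta\le2\eta/\Lambda$, and so $\delta^2\cdot\nu_{r-1}\sqrt m=\beta\nu_{r-1}\lesssim\eta^2$. In both cases pass $r$ succeeds by Lemma 2.

*Necessity.* Let $D_0$ be a large absolute constant, and note that $\delta_r^\star\le\delta_\infty^\star$.

- If $D\le D_0$, then $v\le\exp D_0$, and Proposition 1 gives the bound.
- If $D>D_0$ and $\operatorname{Log}v\ge D/2$, Proposition 2 gives the bound.
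- Otherwise $\Lambda^2/(v+\Lambda)\ge D/2>D_0/2$. Then $r$ is finite, $\Lambda>D_0/2$ and $v\le\Lambda^2$, and Proposition 3 gives the bound. ∎

## IV. Concluding Remarks

Repeating LiRE from an arbitrary input improves the known RIP guarantee from order $m^{-1/2}$ to nearly $m^{-1/4}$. The second pass brings almost all of this gain, and cycles prevent any gain beyond $m^{-1/4}$. These are worst-case statements, so they do not conflict with the favorable experiments of [1] on random signals. Several questions remain.

- The counterexamples rely on the visiting order. If each pass uses a fresh random order, does a constant RIP bound suffice for $\ell=1$?
- For $\ell=1$, the cycles disappear if a replacement is accepted only when it strictly lowers the residual. How many passes does this variant need?
- Theorem 2 holds for all $\ell\le m$, but the counterexamples assume $\ell\le e/2$. We have not determined the threshold for longer lists.
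- Our constants are far from optimal, and we have not treated noisy measurements.
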